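# GROUP ORDER AND NETWORK SIZE IN FULLY DISCRIMINATING SYMMETRY NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Symmetry Network with one hidden node for each element of its group $\Gamma$ can distinguish all inequivalent binary inputs. This paper determines how far that size can be reduced in the worst case. For every $\varepsilon>0$ we construct elementary abelian groups, acting on only $O_\varepsilon(\log|\Gamma|)$ inputs, which require $|\Gamma|^{1-\varepsilon}$ hidden nodes whatever the depth and activation function. On the other hand, with an analytic non-polynomial activation function, $2n|\Gamma|^{1-1/\log_2 2n}$ hidden nodes suffice for every group on $n$ inputs. For abelian groups and such activation functions the worst case is
$$|\Gamma|^{1-(2+o(1))/\log_2 n},$$
provided $\log\log|\Gamma|=o(\log n)$ and $(\log n)^2=o(\log|\Gamma|)$. For arbitrary groups in this range the corresponding constant lies between 1 and 2.

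**Key words.** Symmetry Network, discriminability, lower bound, permutation group, reconstruction, linear code.

**AMS(MOS) subject classifications.** 05C60, 20B25, 68Q17, 68T07.

**Abbreviated title.** Size of Symmetry Networks.

## 1 Introduction

In his paper on Symmetry Networks, Shawe-Taylor [18] makes a feedforward network invariant under a permutation group $\Gamma$ by letting $\Gamma$ act on the nodes and tying the weights along its orbits. Such a network may also confuse inputs that are not related by $\Gamma$. His Example 6.1, which he attributes to a reviewer, avoids this for binary inputs by using a hidden layer indexed by $\Gamma$ itself. We call this the *regular network*. The paper ends by asking what inequalities relate the order of the group to the size of a network that distinguishes all inequivalent inputs. A large group need not force a large network, since the group of all permutations of the inputs requires no hidden nodes. The question is therefore how large the network may have to be.

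The regular network remains the standard general construction. Ravanbakhsh [16] proves that regular hidden layers give universal approximation, and Pacini *et al.* [14] place them at the top of a hierarchy of separation power. Lower bounds have concentrated on particular groups or restricted models. Maron *et al.* [12] show that tensors of high order are needed for the alternating group. Support theorems for symmetric circuits [2, 6], applied to the graphs of Cai, Fürer and Immerman [5], give bounds exponential in the number $v$ of vertices, which is $(v!)^{o(1)}$ in terms of the group order. Supports are not available for general groups, as noted recently in [4]. Rossman [17] and He and Rossman [9] treat elementary abelian groups among others, but their bounds are for formulas, in which a computed value cannot be reused. We know of no earlier lower bound at unrestricted depth whose exponent in $|\Gamma|$ approaches one while the number of inputs is $|\Gamma|^{o(1)}$.

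We show that the exponent one cannot be improved, even with $O(\log|\Gamma|)$ inputs, and then find the order of the correction term. Write $D(\Gamma)$ for the least number of hidden nodes that distinguishes all inequivalent binary inputs, using an analytic non-polynomial activation function. Logarithms are to base two. Every group on $n$ inputs satisfies
$$D(\Gamma)\le 2n\,|\Gamma|^{1-1/\log 2n}.$$
For abelian groups with $\log|\Gamma|$ much larger than $(\log n)^2$, the numerator 1 can be raised to almost 2. Our main result is that it can be raised no further. For $k\ge6$ and $n\ge256k^3$ there is an elementary abelian group of order $2^k$ on $n$ inputs with
$$D(\Gamma)\ge \tfrac1{96}\,|\Gamma|^{1-2/\log(n/16k^3)}.$$
The lower bounds hold for every activation function. As an application we give explicit transitive groups for which even randomly generated networks need $|\Gamma|^{1-o(1)}$ hidden nodes.

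Our hard inputs are locally consistent systems of parity equations, an idea taken from [5, 3]. We count intermediate sums in the manner of Haken's bottleneck argument for resolution [8]. What makes the count almost exact is that the input chooses the equations, whereas the architecture must fix in advance which of their sums it can represent, and pays one node for each.

## 2 Notation and Definitions

We follow the terminology of [18]. A *network* is a finite acyclic directed graph. Its nodes are a set $I$ of $n$ inputs, a threshold node with activation 1, and computational nodes. Each computational node has a connection from the threshold node. One computational node $\kappa$ is the *output* and the others are *hidden*. The activation of a computational node is obtained by applying a function $f:\mathbb R\to\mathbb R$ to its *net input*, the weighted sum of the activations of its predecessors. The *level* of a node is the length of a longest path ending there. Inputs are binary throughout, and we identify $x:I\to\{0,1\}$ with a subset of $I$.

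Let $\Gamma$ be a group of permutations of $I$. We call $n$ its *degree*. A *Symmetry Network* for $\Gamma$ is a network on which $\Gamma$ acts by automorphisms, extending its action on $I$ and fixing the output and threshold nodes. The orbits on connections are the *weight classes*, and a weight assignment is *allowable* if it is constant on each class. The network *distinguishes* $x$ and $y$ if some allowable assignment gives them different outputs. It has *full discriminability* if it distinguishes $x$ and $y$ whenever $y\notin\Gamma x$.

Nothing is gained by using a larger group of automorphisms that induces $\Gamma$ on $I$. Nodes in one orbit of the kernel always have equal activations, so they can be merged, with their outgoing weights added.

We write $\Gamma_v$ for the stabiliser of a node $v$. The *type* $\tau_x(v)$ of $v$ under the input $x$ is defined by induction on the level. For an input node it is $x(v)$. For a computational node it records, for each weight class $W$ of non-threshold connections entering $v$, the multiset
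$$\{\!\{\tau_x(u):(u,v)\in W\}\!\}.$$
Types are compared only within an orbit, and $\tau_{\gamma x}(\gamma v)=\tau_x(v)$. The predecessors of $\gamma v$ in the class of a connection $(u,v)$ are the nodes of $\gamma\Gamma_vu$. Hence for any non-threshold connection $(u,v)$,
$$\tau_x(v)=\tau_y(\gamma v)\quad\Longrightarrow\quad \tau_x(u)=\tau_y(\delta u)\ \text{ for some }\delta\in\gamma\Gamma_v. \tag{1}$$

The type of the output encodes the dismembered network of [18] together with its input. The next proposition is a version of [18, Theorem 6.2]; see also [14]. We include a proof for completeness.

**Proposition 2.1** *If $\tau_x(\kappa)=\tau_y(\kappa)$, the network does not distinguish $x$ and $y$, whatever the activation function. If $\tau_x(\kappa)\ne\tau_y(\kappa)$ and $f$ is analytic on $\mathbb R$ and not a polynomial, it does distinguish them.*

**Proof:** Equal types give equal activations by induction on the level, which proves the first assertion.

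For the second, let $A\ne B$ be finite multisets of reals of the same size. Then
$$\sum_{a\in A}f(\alpha a+\beta)\ne\sum_{b\in B}f(\alpha b+\beta)\quad\text{for some }\alpha,\beta. \tag{2}$$
Otherwise, differentiating $j$ times in $\alpha$ at $0$ and choosing $\beta$ with $f^{(j)}(\beta)\ne0$ would show that all power sums of $A$ and $B$ agree.

We claim that if two computational nodes in one orbit have different types, each under its own input, then their net inputs are different analytic functions of the allowable weights. Use induction on the level. Some class $W$ gives different multisets of types at the two nodes. Give $W$ weight 1, and give weight 0 to the other classes entering their orbit. The connections of $W$ leave a single orbit $O$.

If $O$ consists of inputs, the two net inputs now differ. Otherwise we use the induction hypothesis, and the fact that a finite product of non-zero analytic functions is non-zero, to fix the earlier weights so that different types on $O$ always have different net inputs. The two multisets of net inputs of the $W$-predecessors then differ. Rescaling the weights entering $O$ and shifting its threshold as in (2) proves the claim.

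Finally apply the claim to $\kappa$ and use (2) with singletons. ∎

We define $D(\Gamma)$ to be the least number of hidden nodes in a Symmetry Network for $\Gamma$ with full discriminability, when $f$ is analytic and not a polynomial. By the proposition this does not depend on the choice of such an $f$, and no other activation function can do with fewer nodes.

**Proposition 2.2** *If $E$ is a subgroup of $\Gamma$, then $D(\Gamma)\le[\Gamma:E]\,(D(E)+1)$.*

**Proof:** Take a network for $E$ with full discriminability and output $\kappa$. Form nodes $[\gamma,v]$, for $\gamma\in\Gamma$ and $v$ computational, identifying $[\gamma e,v]$ with $[\gamma,ev]$ for $e\in E$. An old connection $(u,v)$ gives connections to $[\gamma,v]$ from $[\gamma,u]$ if $u$ is computational, and from $\gamma u$ otherwise. Connect every $[\gamma,\kappa]$ to a new output, and let $\Gamma$ act by left multiplication.

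The nodes $[1,v]$ form a copy of the old network with its old weight classes. If the new output has the same type under $x$ and $y$, then (1) gives $\tau_x([1,\kappa])=\tau_{\gamma^{-1}y}([1,\kappa])$ for some $\gamma$. Hence $\gamma^{-1}y\in Ex$. ∎

## 3 Networks for Arbitrary Groups

To improve on the regular network we replace the elements of $\Gamma$ by the cosets of a subgroup $H$. Each coset must then identify the input up to $H$. Small subsets of the input supply the necessary information, and the nodes that test them can be shared by all the cosets. The underlying fact is a form of Müller's edge reconstruction theorem [13], which was extended to permutation groups in [1].

**Proposition 3.1** *Let $H$ act on $I$, with $|H|<2^t$. Suppose that every $H$-orbit of non-empty sets of size at most $t$ has as many members contained in $x$ as in $y$. Then $y\in Hx$.*

**Proof:** The hypothesis gives $\sum_{h\in H}P(hx)=\sum_{h\in H}P(hy)$ for every multilinear monomial $P$ of degree at most $t$, and so for every polynomial of degree at most $t$.

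The family $Hx\cup Hy$ has fewer than $2^{t+1}$ members. While more than one member remains, choose a coordinate on which they disagree and keep those with the less frequent value, breaking ties arbitrarily. After at most $t$ steps exactly one remains. The indicator $P$ of the chosen values has degree at most $t$. If $Hx$ and $Hy$ were disjoint, exactly one of the two sums would vanish. ∎

**Theorem 3.1** *Every non-trivial permutation group $\Gamma$ of degree $n$ satisfies*
$$D(\Gamma)\le 2n\,|\Gamma|^{1-1/\log 2n}.$$
*The bound is achieved with two hidden layers.*

**Proof:** Put $\theta=\log|\Gamma|/\log 2n$ and $t=\lceil\theta\rceil$, so that
$$n^\theta=|\Gamma|/2^\theta=|\Gamma|^{1-1/\log 2n}.$$
Fixing the inputs one at a time gives a chain of subgroups from $\Gamma$ to the identity, with successive indices at most $n$. Let $H$ be the first member of order less than $2^t$. Then $[\Gamma:H]\le\max(1,n|\Gamma|/2^t)\le n^{\theta+1}$.

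The first hidden layer consists of the non-empty subsets of $I$ of size at most $t$, each receiving connections from its elements. It has at most $n^t\le n^{\theta+1}$ nodes. The second consists of the left cosets of $H$, each receiving connections from the whole first layer and sending one to the output.

Suppose that $\tau_x(\kappa)=\tau_y(\kappa)$. By (1), $\tau_x(H)=\tau_{\gamma^{-1}y}(H)$ for some $\gamma$. The weight classes from the first layer to the node $H$ correspond to the $H$-orbits of subsets. The type of a subset shows whether it is contained in the input. Proposition 3.1 therefore gives $\gamma^{-1}y\in Hx$. ∎

## 4 Networks for Abelian Groups

For abelian groups the saving $2^t$ can be nearly squared. Short inconsistencies between two inputs are detected by comparing their two halves, and long ones are detected on the cosets of a few random subgroups. The second step is related to information set decoding [15] and to the representation technique of [10].

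**Example 4.1** *Let $\Gamma$ be abelian, $t$ a positive integer and $\mathcal H$ a family of subgroups. The first hidden layer is a copy of $I^t$. The second is another copy of $I^t$, together with the cosets of each $H\in\mathcal H$. All connections between consecutive layers, including the input and output layers, are present. The number of hidden nodes is $2n^t+\sum_{H\in\mathcal H}[\Gamma:H]$.*

Given inputs $x,y$ and a set $J$ of orbits of $\Gamma$ on $I$, put
$$A(J)=\{\gamma\in\Gamma: x(i)=y(\gamma i)\text{ for all }i\text{ in the orbits of }J\}.$$
For a single orbit $O$, the set $A(\{O\})$ is empty or a coset of the stabiliser of $x\cap O$. The inputs are equivalent exactly when these sets have a common element.

**Proposition 4.1** *Suppose that $\tau_x(\kappa)=\tau_y(\kappa)$ in Example 4.1. Then*

*(i) each $H\in\mathcal H$ has a coset which meets every $A(J)$ with $|J|\le t$;*

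*(ii) $A(J)\ne\emptyset$ whenever $|J|\le2t$.*

**Proof:** Let $u$ be a first layer tuple with an entry in each orbit of $J$. As $\Gamma$ is abelian, $\Gamma_u$ fixes these orbits pointwise. Each input in them is therefore the only predecessor of $u$ in its weight class. It follows that $\tau_x(u)=\tau_y(\delta u)$ implies $\delta\in A(J)$.

Now let $v$ be a second layer node. By (1) there is a $\gamma$ with $\tau_x(v)=\tau_y(\gamma v)$. A second use of (1) shows that $\gamma\Gamma_v$ meets $A(J)$ whenever $|J|\le t$. Taking $v=H$ gives (i).

For (ii), write $J=J_1\cup J_2$ with $|J_1|,|J_2|\le t$, and take for $v$ a tuple with an entry in each orbit of $J_1$. The coset $\gamma\Gamma_v$ meets $A(J_1)$, and so lies inside it, because $\Gamma_v$ fixes those orbits pointwise. It also meets $A(J_2)$. ∎

**Proposition 4.2** *Let $E$ be an elementary abelian $p$-group of degree $n$, where $p\in\{2,3\}$. If $0<\eta<1$ and $t\ge\eta^{-2}\ln 2n$ is an integer, then*
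$$D(E)\le 2n^t+24n\,|E|\,4^{-(1-\eta)t}.$$

**Proof:** Regard $E$ as a vector space over $\mathbb F_p$. Let $\mathcal A$ be the set of linear functionals that vanish on the stabiliser of some input node. An orbit of size $p^j$ contributes $p^j$ functionals, so $|\mathcal A|\le n$. Put
$$r=\lfloor(1-\eta)tp/(p-1)\rfloor.$$
Then $r\le2t-1$ and $p^r\ge4^{(1-\eta)t}/3$.

Consider a minimal linearly dependent subset $\{a_1,\dots,a_\ell\}$ of $\mathcal A$ with $\ell>2t$, listed in a fixed order. Say that a subspace $H$ *resolves* it if the restrictions of $a_1,\dots,a_r$ form a basis of $H^*$, and the restriction of every other $a_j$ is a combination of fewer than $t$ members of this basis.

Let $H$ be spanned by independent uniform elements $h_1,\dots,h_r$ of $E$, and put $b_j=(a_j(h_1),\dots,a_j(h_r))$. Since $r+1<\ell$, any $r+1$ of the $b_j$ are independent uniform random vectors. The first $r$ form a basis with probability greater than $1/4$. Given that they do, the number of non-zero coordinates of another $b_j$ in this basis is binomial with $r$ trials and mean at most $(1-\eta)t$. By Hoeffding's inequality it is at least $t$ with probability at most $e^{-\eta^2t}\le1/(2n)$. Hence $H$ resolves the subset with probability at least $1/8$.

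There are at most $2^n$ subsets to consider, and $(7/8)^{8n}<2^{-n}$. So there is a family $\mathcal H$ of at most $8n$ subspaces of dimension $r$ which between them resolve all these subsets. Example 4.1 with this family has at most the stated size.

Suppose that inequivalent inputs $x,y$ give its output the same type. By Proposition 4.1 each $A(\{O\})$ is non-empty, so it is the solution set of some equations $a(\gamma)=c$ with $a\in\mathcal A$. The equations from all the orbits together are inconsistent. Take a minimal inconsistent subsystem, of size $\ell$. By Proposition 4.1(ii), $\ell>2t$.

The left-hand sides of this subsystem form a minimal dependent set. Indeed, a relation among a proper subset of them would also hold among the corresponding right-hand sides, and would make one equation redundant.

Choose $H\in\mathcal H$ resolving this set, and take the coset given by Proposition 4.1(i). It contains a unique $\delta$ satisfying the first $r$ equations. For $j>r$, the value of $a_j$ on the coset is determined by fewer than $t$ of $a_1,\dots,a_r$. Some element of the coset satisfies those equations together with equation $j$, so $\delta$ satisfies equation $j$ as well. Thus $\delta$ solves the subsystem, a contradiction. ∎

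For general abelian groups we use a theorem of Domokos and Szabó [7, Corollary 2.3]. In a finite abelian group generated by $t-1$ elements, a family of cosets has a common element provided every subfamily of at most $t$ cosets has one.

**Theorem 4.1** *Let $0<\eta<1$, and let $\Gamma$ be an abelian group of degree $n$ with $\log|\Gamma|\ge\eta^{-2}(\log16n)^2$. Then*
$$D(\Gamma)\le36n\,|\Gamma|^{1-2(1-\eta)/\log16n}.$$

**Proof:** Put $\theta=\log|\Gamma|/\log16n$ and $t=\lceil\theta\rceil$. Then $t\ge4$ and $t\ge\eta^{-2}\ln2n$. We first show that
$$D(\Gamma)\le3(4n)^t+24n\,|\Gamma|\,4^{-(1-\eta)t}. \tag{3}$$
Write $\Gamma$ as a product of cyclic groups of orders $d_1,d_2,\dots$, with $d_{j+1}\mid d_j$ and trivial factors allowed. Let $H$ be the product of the first $t-1$ factors and $E$ the product of the rest.

Suppose that $|H|\ge4^{t-1}$ or $H=\Gamma$. Use Example 4.1 with $\mathcal H=\{H\}$. If the output types agree, there is a coset of $H$ within which any $t$ of the sets $A(\{O\})$ meet. By the theorem of Domokos and Szabó they all meet, so the inputs are equivalent. This network satisfies (3).

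Otherwise $2\le d_t\le d_{t-1}\le3$. Then $E$ is elementary abelian of exponent 2 or 3 and index less than $4^t$, and (3) follows from Propositions 4.2 and 2.2.

Finally $(4n)^t\le4n(4n)^\theta=4n|\Gamma|4^{-\theta}$, so the right-hand side of (3) is at most $36n|\Gamma|4^{-(1-\eta)\theta}$. ∎

## 5 Indistinguishable Inputs

We now turn to lower bounds. Let $V$ be a vector space over $\mathbb F_2$ which acts on $I$ with orbits of size at most two. Each orbit of size two determines a functional $a\in V^*$, where $a(\gamma)=1$ exactly when $\gamma$ interchanges its two nodes.

For a node $v$ of a Symmetry Network for $V$, let $U_v\le V^*$ be the space of functionals vanishing on its stabiliser. This space depends only on the orbit of $v$, and $|U_v|$ is the size of that orbit. So if there are $N$ hidden nodes, then
$$\sum_{\text{hidden orbits}}|U_v|=N. \tag{4}$$

An *odd dependency* is a list of $\ell\ge3$ input orbits of size two, with $\ell$ odd, whose functionals $a_1,\dots,a_\ell$ sum to zero and satisfy no other non-trivial linear relation. We associate with it a pair of inputs. The input $x$ contains one node from each listed orbit and nothing else. The input $y$ is obtained from $x$ by changing the choice in the first orbit. These inputs are inequivalent, since every $\gamma\in V$ interchanges the nodes of an even number of the listed orbits.

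For $T\subseteq\{1,\dots,\ell\}$ put $a(T)=\sum_{j\in T}a_j$, and call $T$ *light* if $|T|<\ell/2$. A subspace $U\le V^*$ is *harmless* for the dependency if, whenever $T,T'$ are light and $a(T),a(T')\in U$, the symmetric difference $T\triangle T'$ is light. Otherwise it is *harmful*.

**Proposition 5.1** *If $U_v$ is harmless for every hidden node $v$, then the network does not distinguish $x$ and $y$, whatever the activation function.*

**Proof:** Let $L$ be the span of $a_1,\dots,a_\ell$. Each element of $L$ equals $a(T)$ for exactly one light set $T$. Define $\phi:L\to\mathbb F_2$ to be 1 when this set contains the index 1, and 0 otherwise. If $U$ is harmless, then $\phi$ is linear on $U\cap L$. The spaces belonging to the inputs and the output have at most two elements, and so are also harmless. Hence for each node $v$ the set
$$C_v=\{\gamma\in V:\chi(\gamma)=\phi(\chi)\text{ for all }\chi\in U_v\cap L\}$$
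is non-empty. It depends only on the orbit of $v$.

Fix an allowable assignment $w$, with weight zero on absent connections, and write $o_x(v)$ for the activation of $v$ under $x$. We prove by induction on the level that
$$o_x(v)=o_y(\gamma v)\quad\text{for all }\gamma\in C_v. \tag{5}$$
For an input outside the listed orbits both sides are zero. If $v$ lies in the $j$th listed orbit, then $\gamma$ interchanges its nodes exactly when $j=1$, and (5) follows from the definition of $y$.

Let $v$ be computational, let $\gamma\in C_v$, and let $O$ be the orbit of a predecessor $u$ of $v$. Consider the linear map $\chi\mapsto\chi(\gamma)$ on $U_v$ and the linear map $\phi$ on $U_u\cap L$. They agree on the intersection of their domains, which lies in $U_v\cap L$. They therefore have a common linear extension to $V^*$, given by evaluation at some $\delta\in V$. This element satisfies $\delta v=\gamma v$ and $\delta\in C_u$. By induction,
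$$\sum_{u'\in O}w(u',v)\,o_x(u')=\sum_{u'\in O}w(\delta u',\delta v)\,o_y(\delta u')=\sum_{u'\in O}w(u',\gamma v)\,o_y(u').$$
The threshold weights at $v$ and $\gamma v$ also agree. Summing over the orbits $O$ shows that the two net inputs are equal, which proves (5). Since $V$ fixes the output, the result follows. ∎

The element $\delta$ may vary from one connection class to another. The argument thus needs no automorphism of the network taking $x$ to $y$, in keeping with [18, Theorem 6.1(ii)].

## 6 Size of Fully Discriminating Networks

We now choose groups with so many odd dependencies that a small network is harmless for most of them.

**Example 6.1** *Let $Z$ be a vector space of dimension $d$ over $\mathbb F_2$, and let $\ell\ge3$ be odd. Choose vectors $z_{j,i}\in Z$ for $1\le j\le\ell$ and $1\le i\le m$. The $2\ell m$ inputs are the triples $(j,i,c)$ with $c\in\mathbb F_2$. The group $V$ consists of the pairs $(g,b)\in Z^*\times\mathbb F_2^\ell$ with $\sum_jb_j=0$, acting by*
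$$(j,i,c)\mapsto(j,\ i,\ c+g(z_{j,i})+b_j).$$
*It has order $2^{d+\ell-1}$, and it is faithful if the differences $z_{j,i}-z_{j,i'}$ span $Z$.*

We call $j$ the *block* of an input. An element of $V^*$ can be written uniquely as $(z,\{T,T^c\})$, where $z\in Z$ and $T$ is a set of blocks. Its value at $(g,b)$ is $g(z)+\sum_{j\in T}b_j$.

A *selection* $\omega$ chooses an index $\omega(j)$ in each block. Put $z_\omega(T)=\sum_{j\in T}z_{j,\omega(j)}$, and call $\omega$ *balanced* if the sum over all blocks is zero. The orbits chosen by a balanced selection form an odd dependency, with
$$a(T)=(z_\omega(T),\{T,T^c\}).$$
We denote its pair of inputs by $x_\omega,y_\omega$, taking $c=0$ throughout $x_\omega$. Note that a functional determines the only partition $\{T,T^c\}$ from which it could arise.

**Theorem 6.1** *Let $q$ be a power of two and let $s$ be odd. Suppose that any $s$ of the vectors $\xi_1,\dots,\xi_{3s}$ span $\mathbb F_q^r$. In Example 6.1 take $Z=\mathbb F_q^r$, $\ell=3s$ and $z_{j,\lambda}=\lambda\xi_j$ for $\lambda\in\mathbb F_q$. This gives a group $V$ of degree $6sq$ and order $q^r2^{3s-1}$.*

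*A Symmetry Network for $V$ with $N$ hidden nodes distinguishes $x_\omega$ and $y_\omega$ for at most a fraction $N/q^r$ of the balanced selections. In particular $D(V)\ge q^r$.*

**Proof:** Call $T$ *central* if $s\le|T|\le2s$. A subspace $U$ containing no $a(T)$ with $T$ central is harmless. For if $T,T'$ are light and $a(T),a(T')\in U$, then both sets have size less than $s$. Their symmetric difference has size less than $2s$ and is not central, so it too has size less than $s$.

The balanced selections form the vector space of solutions to $\sum_j\lambda_j\xi_j=0$. If $T$ is central, the vectors indexed by $T$ span $Z$, and so do those indexed by $T^c$. The linear map $\omega\mapsto z_\omega(T)$ from the solution space to $Z$ is therefore onto. Hence, for a uniformly random balanced selection, any fixed element of $V^*$ has the form $a(T)$ with $T$ central with probability at most $q^{-r}$.

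By (4), the spaces $U_v$ of the hidden nodes contain at most $N$ elements between them. Proposition 5.1 completes the proof. ∎

**Corollary 6.1** *For every $\varepsilon>0$ there are a constant $C$ and arbitrarily large elementary abelian 2-groups $\Gamma$, of degree at most $C\log|\Gamma|$, with $D(\Gamma)\ge|\Gamma|^{1-\varepsilon}$.*

**Proof:** Fix an odd integer $e\ge\max(5,3/\varepsilon)$ and put $q=2^e$. Let $s$ be an odd multiple of $e$, and put $r=s-3s/e$. Choose the $\xi_j$ independently and uniformly. A given $s$ of them fail to span with probability less than $q^{r-s}=2^{-3s}$. There are fewer than $2^{3s}$ such subsets, so some choice satisfies the hypothesis of Theorem 6.1. The resulting group has order $2^{es-1}$ and degree $6sq$, and $D\ge2^{(e-3)s}$. ∎

In Theorem 6.1 each block contributes a factor of two to the gap between $|V|$ and the lower bound. To match Theorem 4.1 we must reduce the number of blocks from $3s$ to about $2s$. A harmful subspace then need not contain any sum whose distribution is uniform, so we estimate whole subspaces rather than single functionals. We use the method of high moments, as employed for subgraph counts in [11]. This gives our main result.

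**Theorem 6.2** *For all integers $k\ge6$ and $n\ge256k^3$ there is an elementary abelian group $\Gamma$ of order $2^k$ and degree $n$ with*
$$D(\Gamma)\ge\tfrac1{96}\,|\Gamma|^{1-2/\log(n/16k^3)}.$$

**Proof:** Put $\rho=\log(n/16k^3)\ge4$ and
$$s=\lceil k/\rho\rceil,\quad \ell=2s+1,\quad d=k-2s,\quad m=\lfloor n/(2k)\rfloor,\quad R=k^2.$$
Then $d\ge1$, $\ell\le k$ and $2\ell m\le n$. Also $m/(4R)\ge2^\rho$, so that
$$(4R/m)^s\le2^{-d}. \tag{6}$$
Use Example 6.1 with the $z_{j,i}$ chosen independently and uniformly, adding fixed inputs to bring the degree to $n$. The space $V$ has dimension $k$.

Let $Y$ be the number of balanced selections. Its mean is $\mu=m^\ell2^{-d}$. For a fixed subspace $U\le V^*$, let $X_U$ be the number of balanced selections for which $U$ is harmful.

We first bound a conditional mean of $X_U$. Let $F$ be a set of positions $(j,i)$, with at most $R$ in each block, and condition on arbitrary values of the vectors at these positions. We claim that
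$$\mathbb E[X_U\mid (z_{j,i})_{(j,i)\in F}]\le3\mu|U|2^{-d}. \tag{7}$$
For a selection $\omega$, let $M$ be the set of blocks $j$ with $(j,\omega(j))\notin F$. We divide the selections into three kinds.

(a) *$|M|\ge s+1$.* If $\omega$ is balanced and $U$ is harmful, there is a $T$ with $a(T)\in U$ such that both $T$ and $T^c$ meet $M$. For otherwise every light $T$ with $a(T)\in U$, being too small to contain $M$, would be disjoint from $M$. The symmetric difference of two such sets would also be disjoint from $M$, and hence light.

Now fix an element $(z,\{T,T^c\})$ of $U$ for which both parts meet $M$. The sums $z_\omega(T)$ and $z_\omega(T^c)$ are conditionally independent and uniform. For $\omega$ to be balanced with $a(T)$ equal to this element, both sums must equal $z$, which has probability $2^{-2d}$. Selections of this kind therefore contribute at most $m^\ell|U|2^{-2d}$.

(b) *$1\le|M|\le s$.* By (6), the number of these selections is at most
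$$\binom{\ell}{s+1}R^{s+1}m^s\le m^\ell(4R/m)^{s+1}\le m^\ell2^{-d}.$$
Each is balanced with probability $2^{-d}$, so they contribute at most $m^\ell2^{-2d}$.

(c) *$M=\emptyset$.* Again by (6), there are at most $R^\ell=m^\ell(R/m)^{2s+1}\le m^\ell2^{-2d}$ of these.

Adding the three contributions proves (7).

For $i<R$, expand $X_U^i$ as a sum of products of $i$ indicator variables. Each product depends only on the vectors in at most $i$ positions of each block. Conditioning on these vectors and applying (7) gives
$$\mathbb E[X_U^{i+1}]\le3\mu|U|2^{-d}\;\mathbb E[X_U^i].$$
Thus $\mathbb E[X_U^R]\le(3\mu|U|2^{-d})^R$. By Markov's inequality, the bound
$$X_U\le12\mu|U|2^{-d} \tag{8}$$
fails with probability at most $4^{-R}$. There are at most $2^{k^2}=2^R$ subspaces of $V^*$, so (8) holds for all of them except with probability at most $2^{-R}$.

The events that different selections are balanced are pairwise independent, since each of two different selections uses a vector which the other does not. By Chebyshev's inequality, $Y\ge\mu/2$ except with probability at most $4/\mu\le4/m$. The differences $z_{1,i}-z_{1,1}$ span $Z$ except with probability at most $2^{d-m+1}$. As $m\ge64k^2$, the three exceptional probabilities sum to less than one. We may therefore fix the vectors so that the action is faithful, $Y\ge\mu/2$, and (8) holds for every $U$.

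Consider a network for this group with full discriminability and $N$ hidden nodes. By Proposition 5.1, for every balanced selection some hidden orbit has a harmful space. Hence by (8) and (4),
$$\frac\mu2\le Y\le\sum_{\text{hidden orbits}}X_{U_v}\le12\mu N2^{-d}.$$
It follows that $N\ge2^d/24\ge2^{k-2k/\rho}/96$. ∎

**Corollary 6.2** *Let $k$ and $n$ tend to infinity with $\log k=o(\log n)$ and $(\log n)^2=o(k)$. The largest value of $D(\Gamma)$ over abelian groups of order $2^k$ and degree $n$ is*
$$|\Gamma|^{1-(2+o(1))/\log n}.$$
*The largest value over all groups of this order and degree lies between this quantity and $|\Gamma|^{1-(1+o(1))/\log n}$.*

**Proof:** Apply Theorems 6.2 and 3.1, and Theorem 4.1 with $\eta=(\log16n)/\sqrt k$. The first hypothesis gives $\log(n/16k^3)\sim\log n$. The second gives $\eta\to0$ and $n=2^{o(k/\log n)}$. ∎

## 7 Application

Shawe-Taylor proposed testing graph isomorphism by generating Symmetry Networks at random [18, Section 5]. The same proposal can be made for any group. We show that for some explicit transitive groups it needs almost as many nodes as the regular network.

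**Example 7.1** *Let $q$ be a power of four and put $s=(q-1)/3$. The $n=2q(q-1)$ inputs are the triples $(\alpha,\lambda,c)$ with $\alpha\in\mathbb F_q\setminus\{0\}$, $\lambda\in\mathbb F_q$ and $c\in\mathbb F_2$. Let $V$ consist of the maps*
$$(\alpha,\lambda,c)\mapsto(\alpha,\ \lambda,\ c+\mathrm{Tr}(\lambda g(\alpha))+b(\alpha)),$$
*where $\mathrm{Tr}$ is the trace to $\mathbb F_2$, $g$ is a polynomial over $\mathbb F_q$ of degree less than $s$, and $b$ is an $\mathbb F_2$-valued function with $\sum_\alpha b(\alpha)=0$. Let $B$ consist of the maps*
$$(\alpha,\lambda,c)\mapsto(\beta\alpha,\ \lambda+\nu\alpha,\ c),\qquad \beta,\nu\in\mathbb F_q,\ \beta\ne0.$$
*Let $\Gamma_q$ be the group generated by $V$ and $B$.*

**Proposition 7.1** *The group $\Gamma_q$ is transitive, its degree is $O((\log|\Gamma_q|)^2)$, and $q^s=|\Gamma_q|^{1-O(1/\log n)}$. For any probability distribution on Symmetry Networks for $\Gamma_q$ with at most $N$ hidden nodes, some pair of inequivalent inputs is distinguished with probability at most $N/q^s$.*

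**Proof:** The group $B$ is transitive on the pairs $(\alpha,\lambda)$, and $V$ can interchange the two inputs over any such pair. So $\Gamma_q$ is transitive.

Substituting $(\beta\alpha,\lambda+\nu\alpha)$ for $(\alpha,\lambda)$ replaces $g(\alpha)$ by $g(\beta\alpha)$, and replaces $b(\alpha)$ by $b(\beta\alpha)+\mathrm{Tr}(\nu\alpha g(\beta\alpha))$. The new function $b$ still sums to zero, since $\sum_{\alpha\ne0}\alpha^j=0$ for $1\le j\le s$. Hence $B$ normalises $V$, and $\Gamma_q=BV$ has order $q(q-1)\,q^s2^{3s-1}$. The two estimates follow.

The number $s$ is odd, and any $s$ of the vectors $\xi_\alpha=(1,\alpha,\dots,\alpha^{s-1})$ form a Vandermonde basis of $\mathbb F_q^s$. So $V$ is a group of the kind in Theorem 6.1, with $r=s$.

For balanced $\omega$, every image of $x_\omega$ under $V$ contains an even number of nodes with $c=1$. The elements of $B$ do not change $c$, and $y_\omega$ contains exactly one such node. Thus $x_\omega$ and $y_\omega$ remain inequivalent under $\Gamma_q$.

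A Symmetry Network for $\Gamma_q$ is also one for $V$, and its allowable weights remain allowable. Each network in the distribution therefore distinguishes at most a fraction $N/q^s$ of these pairs. Averaging over the distribution gives the required pair. ∎

By contrast, equivalence of two inputs under $\Gamma_q$ can be decided by solving one system of linear equations over $\mathbb F_2$ for each of the $n/2$ elements of $B$. The large size is forced by the symmetry of the architecture, although the underlying problem is easy.

## 8 Conclusions

We have shown that the regular network has the best possible exponent in the group order. No bound of the form $n^{O(1)}|\Gamma|^{1-\varepsilon}$, with $\varepsilon>0$ fixed, holds for all groups, whatever the depth and activation function. A smaller saving is always available in the range of Corollary 6.2. There the worst case saving is a factor $|\Gamma|^{\Theta(1/\log n)}$, and for abelian groups it is $|\Gamma|^{(2+o(1))/\log n}$.

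Three questions remain. We have not determined the constant for arbitrary groups, and a value below 2 would require non-abelian examples. Nor have we determined it for abelian groups when $n$ is only polynomial in $\log|\Gamma|$. Finally, our upper bounds count nodes, and the networks attaining them may have more connections than the regular network. It would be interesting to know whether a comparable saving in connections is possible for every group.
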